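# A SHORT CONVERGENCE PROOF FOR ADAPTIVE ACCELERATED COORDINATE DESCENT WITH PREDICTABLE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the convergence theorem of You and Ma (Pac. J. Optim., 327–338, 2025 [12]) for their adaptive accelerated coordinate descent method (AACDM) on smooth convex functions. Their proof tacitly requires the backtracking parameter to be predictable, that is, not to depend on the coordinate drawn in the same iteration. Under this condition we give a short proof of all three assertions of the theorem, with the original constants. It covers the convex and strongly convex cases and both versions of the method at once. We also show that the condition cannot be dropped: without it, each of the three assertions fails on a quadratic function.

**Key words:** *coordinate descent method, non-uniform sampling, backtracking, potential function, convex optimization*

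**Mathematics Subject Classification:** *65K05, 90C25*

## 1 Introduction

Accelerated coordinate descent methods combine momentum with steps that use a single random partial derivative. Their analysis usually has two parts: a weighted potential decreases in expectation, and its weights grow quickly. This paper shortens both parts.

The problem under study is

$$\min_{\mathbf x\in\mathbb R^n}H(\mathbf x),\tag{1.1}$$

where $H$ is differentiable and has the following properties.

**Assumption 1.1.** (a) There are constants $L_1,\dots,L_n>0$ such that

$$|\nabla_iH(\mathbf x+s\mathbf e_i)-\nabla_iH(\mathbf x)|\le L_i|s|\qquad(\mathbf x\in\mathbb R^n,\ s\in\mathbb R).\tag{1.2}$$

(b) For a given $\sigma\ge0$,

$$H(\mathbf x)\ge H(\mathbf y)+\langle\nabla H(\mathbf y),\mathbf x-\mathbf y\rangle+\frac\sigma2\|\mathbf x-\mathbf y\|^2\qquad(\mathbf x,\mathbf y\in\mathbb R^n).\tag{1.3}$$

(c) $H$ has a minimizer $\mathbf x^*$.

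Nesterov [7] introduced accelerated randomized coordinate descent for (1.1). Sampling in proportion to $\sqrt{L_i}$ was developed by Allen-Zhu, Qu, Richtárik and Yuan [1] and by Nesterov and Stich [8]. In [1] the cases $\sigma=0$ and $\sigma>0$ have separate algorithms, and the analysis couples a gradient step with a mirror descent inequality. The same route is taken in [5] for $\sigma>0$. A proof through a randomized duality gap is given in [4] for $\sigma=0$, and Lyapunov analyses for $\sigma>0$ appear in [10, 11]. The recent extension to random subspaces [9] again treats the two cases separately.

You and Ma [12] added backtracking to the method of [8]. Their main result, [12, Theorem 3.1], asserts a potential inequality, an $O(1/k^2)$ rate for $\sigma=0$, and a linear rate for $\sigma>0$. Both its statement and its proof treat the weights of an iteration as constants when averaging over the coordinate drawn in that iteration. The algorithm, however, allows the weights to depend on that coordinate.

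We state the tacit hypothesis as Assumption 2.3 and prove the whole theorem under it. The idea is to place the origin at the extrapolated point. The potential inequality then comes from squaring one update formula, and each rate comes from a difference of two squares. We do not prove the theorem for unrestricted backtracking, because in that generality it is false.

Section 2 recalls the methods, and section 3 contains the proof. Section 4 gives the counterexample. Section 5 compares the proof with earlier ones and describes a form of backtracking for which the rates remain valid.

## 2 Adaptive ACDMs

Put $S=\sum_{i=1}^n\sqrt{L_i}$, which is denoted $S_{1/2}$ in [12], and $p_i=\sqrt{L_i}/S$.

**Algorithm 2.1.** AACDM [12, Algorithm 2.1]

**Input:** $\delta>1$, a positive integer $t_0$ with $\sigma<S^2\delta^{-t_0}$ (or $t_0=\infty$ if $\sigma=0$), $\mathbf x^0=\mathbf v^0$, $A_0=0$ and $B_0=1$. Iteration $k=0,1,\dots$ has five steps.

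1. Draw $i_k$ from the distribution $(p_i)$, independently of the past.

2. Pick an integer $0\le t_{k+1}\le t_0$, and let $a_{k+1}$ be the positive solution of
$$a_{k+1}^2S^2\delta^{-t_{k+1}}=A_{k+1}B_{k+1},\qquad A_{k+1}=A_k+a_{k+1},\quad B_{k+1}=B_k+\sigma a_{k+1}.\tag{2.1}$$

3. With $\alpha_k=a_{k+1}/A_{k+1}$ and $\beta_k=\sigma a_{k+1}/B_{k+1}$, form
$$\mathbf y^k=\frac{(1-\alpha_k)\mathbf x^k+\alpha_k(1-\beta_k)\mathbf v^k}{1-\alpha_k\beta_k}.$$

4. Put $\mathbf x^{k+1}=\mathbf y^k-\delta^{t_{k+1}}L_{i_k}^{-1}\nabla_{i_k}H(\mathbf y^k)\mathbf e_{i_k}$. Return to step 2 unless
$$H(\mathbf x^{k+1})\le H(\mathbf y^k)-\frac{\delta^{t_{k+1}}}{2L_{i_k}}\big(\nabla_{i_k}H(\mathbf y^k)\big)^2.\tag{2.2}$$

5. With $\mathbf g^k=p_{i_k}^{-1}\nabla_{i_k}H(\mathbf y^k)\mathbf e_{i_k}$, put
$$\mathbf v^{k+1}=(1-\beta_k)\mathbf v^k+\beta_k\mathbf y^k-\frac{a_{k+1}}{B_{k+1}}\mathbf g^k.$$

**Remark 2.2.** By (1.2), the exponent $t_{k+1}=0$ always passes the test (2.2). The monotone version [12, Algorithm 2.4] replaces the accepted $\mathbf x^{k+1}$ by a point whose value is at most $\min\{H(\mathbf x^{k+1}),H(\mathbf x^k)\}$. This preserves (2.2), which is the only property of $\mathbf x^{k+1}$ used in section 3.

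We regard all choices as functions of the indices drawn so far, so expectations are finite sums. Any further independent randomness can be conditioned on.

**Assumption 2.3 (predictability).** For every $k$, the accepted exponent $t_{k+1}$ is determined by $i_0,\dots,i_{k-1}$.

**Remark 2.4.** The passage to [12, (3.6)] uses this assumption, since it averages over $i_k$ with $a_{k+1}$ and $\mathbf y^k$ held fixed. Moreover, [12, (3.1)] has the weights outside the expectations, so it is an inequality between numbers only when the weights are deterministic. In that case the exponents are deterministic by (2.1), Assumption 2.3 holds, and (3.1) below is exactly [12, (3.1)].

## 3 Convergence Analysis

Let $q=\sqrt\sigma/S\in[0,1)$ and

$$\Phi_k=2A_k\big(H(\mathbf x^k)-H(\mathbf x^*)\big)+B_k\|\mathbf v^k-\mathbf x^*\|^2.$$

**Theorem 3.1.** *Under Assumptions 1.1 and 2.3, Algorithm 2.1 and its monotone version satisfy the following for all $k\ge0$.*

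*(i) The potential does not increase in expectation:*

$$\mathbb E[\Phi_{k+1}]\le\mathbb E[\Phi_k].\tag{3.1}$$

*(ii) For every $\sigma\ge0$,*

$$\mathbb E[H(\mathbf x^{k+1})-H(\mathbf x^*)]\le\frac{2S^2\|\mathbf x^0-\mathbf x^*\|^2}{(k+1)^2},\tag{3.2}$$

$$\mathbb E[H(\mathbf x^{k+1})-H(\mathbf x^*)]\le\frac{S^2\|\mathbf x^0-\mathbf x^*\|^2}{\sum_{j=1}^{k+1}(1-q)^{-j}}\le S^2(1-q)^{k+1}\|\mathbf x^0-\mathbf x^*\|^2.\tag{3.3}$$

*Proof.* Omit the index $k$, mark the index $k+1$ by a prime, and write $a=a_{k+1}$.

(i) Condition on $i_0,\dots,i_{k-1}$. By Assumption 2.3 this fixes $a$ and $\mathbf y$, and we take $\mathbf y$ as the origin. Since $1-\alpha=A/A'$, $1-\beta=B/B'$ and $L_i=p_i^2S^2$, step 3, step 5 and (2.1)–(2.2) read, respectively,

$$aB\mathbf v=-AB'\mathbf x,\qquad B'\mathbf v'=B\mathbf v-a\mathbf g,\qquad a^2\|\mathbf g\|^2\le2A'B'\big(H(\mathbf 0)-H(\mathbf x')\big).$$

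Square the middle relation, insert the other two, and divide by $B'$. As $B\le B'$,

$$B'\|\mathbf v'\|^2\le B\|\mathbf v\|^2+2A\langle\mathbf g,\mathbf x\rangle+2A'\big(H(\mathbf 0)-H(\mathbf x')\big).$$

Adding the identity $B'\|\mathbf x^*\|^2-2\langle B'\mathbf v',\mathbf x^*\rangle=(B+\sigma a)\|\mathbf x^*\|^2-2\langle B\mathbf v-a\mathbf g,\mathbf x^*\rangle$ gives

$$\begin{aligned}2A'H(\mathbf x')+B'\|\mathbf v'-\mathbf x^*\|^2\le{}&B\|\mathbf v-\mathbf x^*\|^2+2A\big[H(\mathbf 0)+\langle\mathbf g,\mathbf x\rangle\big]\\&+2a\big[H(\mathbf 0)+\langle\mathbf g,\mathbf x^*\rangle+\tfrac\sigma2\|\mathbf x^*\|^2\big].\end{aligned}$$

On the right only $\mathbf g$ is random, and its mean is $\nabla H(\mathbf 0)$. By (1.3), the two brackets have means at most $H(\mathbf x)$ and $H(\mathbf x^*)$. Subtracting $2A'H(\mathbf x^*)$ and averaging over $i_0,\dots,i_{k-1}$ proves (3.1).

(ii) Since $B'=1+\sigma A'$ and $\delta^{t_{k+1}}\ge1$, (2.1) gives $a^2-q^2A'^2\ge A'/S^2$. Together with $0<a\le A'$, this yields

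$$\sqrt{A'}-\sqrt A=\frac a{\sqrt{A'}+\sqrt A}\ge\frac1{2S},\qquad(1-q)A'-A=\frac{a^2-q^2A'^2}{a+qA'}\ge\frac1{2S^2}.$$

Starting from $A_0=0$, we obtain on every sample path

$$2A_{k+1}\ge\frac{(k+1)^2}{2S^2},\qquad2A_{k+1}\ge\frac1{S^2}\sum_{j=1}^{k+1}(1-q)^{-j}.$$

By (i), $\mathbb E\big[2A_{k+1}(H(\mathbf x^{k+1})-H(\mathbf x^*))\big]\le\Phi_0=\|\mathbf x^0-\mathbf x^*\|^2$, and (3.2) and (3.3) follow. □

The potential $\Phi_k$ comes from [8]. Weighting the two convexity inequalities by $A_k$ and $a_{k+1}$ is standard (see [3]), and so is telescoping $\sqrt{A_k}$. The choice of origin is related to Nesterov's evaluation of an estimate function at the extrapolated point [6, Section 2.2]. Expressing the required decrease through the norm of an unbiased gradient sample appears in [10, Section 6].

## 4 A Counterexample

We now drop Assumption 2.3. Consider the test problem

$$H(\mathbf x)=\tfrac12\|\mathbf x\|^2,\qquad n=20,\qquad L_i=1,\qquad\mathbf x^0=\mathbf e_1,\qquad\delta=2.\tag{4.1}$$

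Here $S=20$ and $\mathbf x^*=\mathbf 0$, and Assumption 1.1 holds for every $\sigma\in[0,1]$.

We use the backtracking rule of [12, Remark 2.5 and Section 4]. The first trial in iteration $k$ is the last accepted exponent, raised by one if $5$ divides $k$ and the cap $t_0$ permits. Each rejection lowers the exponent by one. Before the first iteration we take the last accepted exponent to be $0$.

**Proposition 4.1.** *Apply Algorithm 2.1 with this rule to (4.1). If $\sigma=0$, then $\mathbb E[H(\mathbf x^{10m})]\to\infty$ as $m\to\infty$, and each of (3.1) and (3.2) fails for some $k$. There are also an admissible pair $\sigma>0$, $t_0$ and an index $k$ for which $\mathbb E[H(\mathbf x^{k+1})]$ exceeds the rightmost bound in (3.3).*

*Proof.* Let $\sigma=0$. Then $B_k=1$, and (2.1) becomes

$$400a_j^2=2^{t_j}A_j\qquad(j\ge1).\tag{4.2}$$

All iterates are multiples of $\mathbf e_1$. We need two kinds of iteration.

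- If $i_k\ne1$, then $\mathbf g^k=\mathbf 0$ and the first trial is accepted. Thus $\mathbf v^{k+1}=\mathbf v^k$ and $\mathbf x^{k+1}=\mathbf y^k$, so $A_{k+1}(\mathbf x^{k+1}-\mathbf v^k)=A_k(\mathbf x^k-\mathbf v^k)$.
- If $i_k=1$ and $\mathbf x^k=\mathbf v^k=\mathbf e_1$, then (2.2) for a trial $t$ reads $(1-2^t)^2\le1-2^t$. Only $t=0$ is accepted.

Let $N=5m$ with $m\ge9$. Let $\Omega_m$ be the event that $i_{N-1}=1$ and $i_k\ne1$ for all other $k<2N$. Its probability is at least $\frac1{20}(19/20)^{10m}$.

On $\Omega_m$ we have $\mathbf x^{N-1}=\mathbf v^{N-1}=\mathbf e_1$. Hence $t_N=0$, $\mathbf x^N=\mathbf 0$, and

$$\mathbf v^N=(1-20a_N)\mathbf e_1=\big(1-\sqrt{A_N}\big)\mathbf e_1,\qquad\mathbf x^{2N}=\Big(1-\frac{A_N}{A_{2N}}\Big)\mathbf v^N.$$

The other exponents are $t_j=\lceil j/5\rceil$ for $1\le j<N$ and $t_{N+j}=\lceil j/5\rceil$ for $1\le j\le N$. So $t_{N+j}\ge t_j$ for $1\le j\le N$, and (4.2) gives $a_{N+j}\ge a_j$. Summing over $j$ yields $A_{2N}\ge2A_N$.

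Next, $t_{N-1}=m$ and $a_{N-1}\le A_{N-1}$, so (4.2) gives $A_N\ge A_{N-1}\ge2^m/400$. Since $H\ge0$, the contribution of $\Omega_m$ alone shows that

$$\mathbb E[H(\mathbf x^{10m})]\ge\frac1{160}\Big(\frac{19}{20}\Big)^{10m}\Big(\frac{2^{m/2}}{20}-1\Big)^2.\tag{4.3}$$

By Bernoulli's inequality $(19/20)^{10}>1/2$, so the right side tends to infinity and (3.2) fails. The deduction of (3.2) from (3.1) did not use Assumption 2.3, so (3.1) fails too.

For the last assertion, fix $m$ such that the right side of (4.3) exceeds $400$, and set $t_0=2m$. Every sufficiently small $\sigma>0$ is admissible. On $\Omega_m$ the accepted exponents are unchanged, because we still have $\mathbf g^k=\mathbf 0$ for $i_k\ne1$ and $\mathbf y^{N-1}=\mathbf e_1$. With the exponents fixed, $\mathbf x^{2N}$ is continuous in $\sigma$ at $0$. Therefore, for small $\sigma>0$,

$$\mathbb E[H(\mathbf x^{10m})]>400=S^2\|\mathbf x^0-\mathbf x^*\|^2,$$

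which exceeds the rightmost bound in (3.3). □

**Remark 4.2.** The failure of (3.1) can be seen in two iterations, even with decreasing exponents. Take $n=2$ in (4.1), let $\sigma=0$, and use the first trial $t_1=6$. With probability $1/4$ we have $(i_0,i_1)=(2,1)$. Then $A_1=16$, $t_2=0$ and $\mathbf v^2=(1-\sqrt{A_2})\mathbf e_1$ with $A_2>16$. Hence $\mathbb E[\Phi_2]>9/4$, whereas $\Phi_0=1$.

## 5 Discussions

The closest earlier argument is that of [12], which adapts [8]. For (i), it introduces an auxiliary sequence $\mathbf w^k$, rewrites $\mathbf y^k$ in terms of it, bounds $\|\mathbf w^k-\mathbf x^*\|^2$ by convexity of the squared norm, and then eliminates $\mathbf w^k$ again. With the origin at $\mathbf y^k$, these steps reduce to the observation $B_k\le B_{k+1}$.

For (ii), [12] solves the quadratic recursion by radicals in each of the two cases, verifies a guessed bound by induction when $\sigma=0$, and estimates $A_1$ separately when $\sigma>0$. Here two one-line estimates replace that work, and they also give the sharper middle bound in (3.3). The proof needs neither the mirror descent lemmas of [1, 5] nor the lower-bound sequence of [4]. It includes the monotone version, whose proof is omitted in [12].

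Assumption 2.3 is a real restriction, since the chosen exponent must pass (2.2) whichever coordinate is drawn. Backtracking on the drawn coordinate is nevertheless safe if it affects only $\mathbf x^{k+1}$. To do this, keep $t_{k+1}=0$ in (2.1), and run step 4 and its test with a separate exponent $s\ge0$, which may depend on $i_k$. Lower $s$ until the test passes, which happens at $s=0$ at the latest. The accepted point satisfies (2.2) with $t_{k+1}=0$, so the proof of Theorem 3.1 applies unchanged. A similar freedom in the descent step is noted in [4, Section 4.2].
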